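# Joint Time Series and Cross-Section Limit Theory without Stationarity or Conditional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hahn, Kuersteiner and Mazzocco (2019) prove joint stable convergence of a time series average and a cross-sectional average when the time series is strictly stationary and the samples are conditionally independent. We remove both assumptions. Each sample may be a heterogeneous mixingale array, and the cross-section may be drawn at any date and feed back into the aggregates. Under one bound on memory and tails, separate invariance principles for the two samples imply joint stable convergence to conditionally independent limits. The bound is exact. For bounded data it requires $L_1$-mixingale coefficients of order $1/k$, and under any weaker bound the limits can be correlated.

Keywords: stable convergence, heterogeneous mixingales, data combination, feedback

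## 1 Introduction

A single cross-section carries little information about the law of aggregate shocks, so structural parameters are often estimated by combining it with a time series. Standard errors then depend on the joint limit of two averages. That limit must be stable, because the averages are multiplied by functions of the realized shock.

Hahn, Kuersteiner and Mazzocco (2019, Theorem 2; henceforth HKM2019) obtain such a limit for a strictly stationary time series and a conditionally iid cross-section, assuming that the samples are conditionally independent. They leave heterogeneous mixingales as an open problem. Their companion paper (2016; henceforth HKM2016) permits heterogeneity and dependence between the samples, but rests on martingale difference conditions. For time series that extend into the past, it adds a mixingale condition relative to a filtration enlarged by the common shocks.

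This paper solves the open problem and also removes conditional independence. Under the moment and memory conditions of HKM2019, stationarity can be replaced by convergence of the sample autocovariances, whose limits may be random. The position of the cross-section in time is unrestricted, and convergence is stable on the whole probability space.

We then determine how far the memory conditions can be relaxed. Suppose the tails are of order $v^{-p}$ with $p>2$. If the $L_1$-mixingale coefficients are $O(k^{-(p-1)/(p-2)})$, marginal invariance principles imply the joint stable one. For bounded data the rate is $O(1/k)$, which need not be summable. Under any weaker bound we construct two samples with correlated limits, although each equals an iid sequence with probability tending to one. To our knowledge this threshold for joint convergence is new.

There is a large literature on a single series. Limit theorems for heterogeneous $L_2$-mixingales are due to McLeish (1977) and de Jong (1997), with a stable version in Ikeda (2017). Merlevède, Peligrad and Utev (2019) use a nonstationary Maxwell–Woodroofe condition, and Merlevède and Peligrad (2020) treat strong mixing. Dempsey and Huch (2025) prove stable limits for lag martingale differences. Merlevède and Peligrad (2006) study stationary sequences near the critical rate. These papers do not address the joint problem.

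Our proofs place all observations in one lexicographic filtration, following Kuersteiner and Prucha (2013) and HKM2016. Each sample is approximated by a martingale in the manner of Gordin (1969). The balance between truncation level and lag comes from Doukhan, Massart and Rio (1994), Rio (1995) and Dedecker and Doukhan (2003); Jiang (2009) uses a similar decomposition. At the critical rate this balance does not by itself make the martingale remainder small. We control the remainder through the oscillation of the partial sums.

## 2 Model and Motivating Example

On a probability space $(\Omega,\mathcal F,P)$, fix sub-sigma fields $\mathcal F_{t,i}$, $t\in\mathbb Z$, $i=0,1,\dots$, that increase in lexicographic order. We call this family the *chain*. At date $t$ the aggregate information $\mathcal M_t=\mathcal F_{t,0}$ arrives first, and the units $i=1,2,\dots$ follow. *Period* $t$ is the lexicographic interval $((t,0),(t+1,0)]$.

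The data are a time series $\nu_{\tau_0+1},\dots,\nu_{\tau_0+\tau}$ and a cross-section $y_1,\dots,y_n$ drawn at date $T$. All observations are real and integrable. They may depend on an index $N\to\infty$, as may the nonrandom integers $n,\tau,\tau_0,T$. We require only that $n,\tau\to\infty$. For $r\in[0,1]$ put
$$
Z_\tau(r)=\tau^{-1/2}\sum_{1\le s\le \tau r}\nu_{\tau_0+s},\qquad Y_n(r)=n^{-1/2}\sum_{1\le i\le nr}y_i,
$$
and write $Z_\tau=Z_\tau(1)$ and $Y_n=Y_n(1)$.

Mixingale coefficients will be computed along the chain. Past micro data are therefore part of the conditioning information for the time series. No further restriction links the samples.

In HKM2019, $T=1$ and $y_i=\Upsilon(\nu_1,u_i)$, with iid $u_i$ that are independent of the aggregates. The chain is obtained by adjoining $u_i$ to their filtration at position $(1,i)$. By independence, this does not change the conditional expectation of any aggregate variable.

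To illustrate, we add feedback to their treatment effect example. Outcomes at date 1 are
$$
\tilde y_i=\pi_1d_i+u_i,\qquad \pi_1=\beta/(1+\nu_1^2).
$$
The $d_i$ are fair coin flips and the $u_i$ are iid with mean zero and variance $\sigma_u^2\in(0,\infty)$. The difference in means $\hat\pi_1$ estimates $\pi_1$. The series $z_s=\phi+\nu_s$ is observed over a window containing date 1, and its mean is $\hat\phi$. The estimator of $\beta$ is $\hat\beta=\hat\pi_1(1+(z_1-\hat\phi)^2)$.

Suppose that policy reacts to the experiment and changes aggregate volatility:
$$
\nu_s=\theta\nu_{s-1}+\varepsilon_s\quad(s\le1),\qquad
\nu_s=\theta\nu_{s-1}+f(\hat\pi_1)\varepsilon_s\quad(s\ge2).\tag{1}
$$
Here $|\theta|<1$, the series is stationary up to date 1, and $f$ is bounded and continuous. The $\varepsilon_s$ are iid standard normal, and the sequences $\varepsilon,d,u$ are independent. The series has a break, is serially correlated, and depends on the cross-section given $\mathcal M_1$. Section 4 derives standard errors for this model.

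## 3 Limit Theory

A sequence $U_N$ converges *stably* to $U$, defined on an extension of the space, if $E[\zeta g(U_N)]\to E[\zeta g(U)]$ for all bounded $\mathcal F$-measurable $\zeta$ and bounded continuous $g$. Equivalently, $U_N$ converges in distribution jointly with every fixed random element. For vectors it suffices to check complex exponentials $g$ (Aldous and Eagleson, 1978).

Below, $\xi,\xi_\nu,\xi_y$ are standard normal variables and $W_\nu,W_y$ are standard Brownian motions, all independent of each other and of $\mathcal F$. Processes take values in the Skorokhod space $D[0,1]$.

### 3.1 Stable Martingale CLT

A *martingale array along the chain* consists, for each $N$, of finitely many integrable variables $D_j$ and nonrandom positions $\alpha_1<\beta_1\le\alpha_2<\beta_2\le\cdots$ such that $D_j$ is $\mathcal F_{\beta_j}$-measurable and $E[D_j|\mathcal F_{\alpha_j}]=0$. The interval $(\alpha_j,\beta_j]$ is the *span* of $D_j$. Write $D^*=\max_j|D_j|$ and $[D]_k=\sum_{j\le k}D_j^2$.

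The array is a *representation of $U_N$ with variance $V$*, where $V$ is a finite random variable, if
$$
U_N-\sum_jD_j\to_p0,\qquad ED^*\to0,\qquad \sum_jD_j^2\to_pV.
$$

**Theorem 1.** *If $U_N$ has a representation with variance $V$, then $U_N\to_d\sqrt V\,\xi$ stably.*

**Proof.** In the Appendix. ∎

The rows need not be nested as in Hall and Heyde (1980, Theorem 3.2), so windows may extend backwards. The proof uses the product of McLeish (1974) and the idea, found in Jacod (1997), that asymptotic orthogonality to fixed martingales gives stability.

### 3.2 Heterogeneous Mixingales

We treat both samples in one notation. A *sample* is an array $x_1,\dots,x_m$ with a filtration $(\mathcal H_j)_{j\in\mathbb Z}$, where $(m,x_j,\mathcal H_j)$ is either
$$
(\tau,\ \nu_{\tau_0+j},\ \mathcal M_{\tau_0+j})\qquad\text{or}\qquad(n,\ y_j,\ \mathcal F_{T,\max(j,0)}).
$$
Set $x_j=0$ outside $1,\dots,m$ and $E_j=E[\,\cdot\,|\mathcal H_j]$. Memory and tails are measured by the averages
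$$
\gamma_N(k)=\frac1m\sum_j\big(\|E_{j-k}x_j\|_1+\|x_j-E_{j+k}x_j\|_1\big),\qquad
\psi_N(v)=\frac1m\sum_jE(|x_j|-v)^+.
$$
The sample need not be adapted. For $0<\lambda\le1$ define
$$
q_N(\lambda)=\inf\{q\in\mathbb N:\gamma_N(k)\le\lambda\text{ for all }k\ge q\},\qquad
h_N(\lambda)=\min\{v\ge1:\psi_N(v)\le\lambda\},
$$
where $\mathbb N=\{1,2,\dots\}$. These are the lag and the truncation level needed for accuracy $\lambda$. Both are nonincreasing in $\lambda$. Let $R_N=q_Nh_N$.

**Condition 1.** $K=\sup_N\sup_{0<\lambda\le1}\lambda R_N(\lambda)<\infty$.

For an integer bandwidth $L$, define the Newey and West (1987) statistic and the local oscillation by
$$
\hat V_N(r,L)=\frac1m\sum_{j,k\le mr}\Big(1-\frac{|j-k|}L\Big)^+x_jx_k,\qquad
\omega_N(L)=\max_{0<k-j\le L}\frac{|x_{j+1}+\dots+x_k|}{\sqrt m}.
$$
Call $L=L_N$ *wide* if $L/\sqrt m\to\infty$ and $L/m\to0$.

**Condition 2.** For some wide $L$ and some finite random variable $V$, $\omega_N(L)\to_p0$ and $\hat V_N(1,L)\to_pV$.

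**Lemma 1.** *Assume Condition 1, and let $\omega_N(L)\to_p0$ for a wide $L$. There are martingale differences $D_1,\dots,D_m$ for $(\mathcal H_j)$ such that $ED^*\to0$ and, for every $r\in[0,1]$,*
$$
\max_{k\le m}\Big|\sum_{j\le k}\Big(\frac{x_j}{\sqrt m}-D_j\Big)\Big|\to_p0,\qquad
\frac{1+\hat V_N(r,L)}{1+[D]_{\lfloor mr\rfloor}}\to_p1.
$$

Condition 2 is easy to check under the following analogue of the condition of Dedecker and Doukhan (2003).

**Condition 3.** $I(\delta)=\sup_N\int_0^\delta R_N(\lambda)\,d\lambda\to0$ as $\delta\to0$.

**Lemma 2.** *Condition 3 implies Condition 1 and the following statements.*

*(a) If $L,L'\to\infty$ are $o(m)$, then $\omega_N(L)\to_p0$ and $\hat V_N(r,L)-\hat V_N(r,L')\to_p0$ for every $r$.*

*(b) If $m^{-1}\sum_jx_jx_{j+k}\to_pc_k$ for each $k\ge0$, then Condition 2 holds with*
$$
V=\operatorname*{plim}_{l\to\infty}\Big\{c_0+2\sum_{k=1}^{l-1}(1-k/l)c_k\Big\}.\tag{2}
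$$
*In particular, this limit exists.*

**Proof.** In the Appendix. ∎

Primitive conditions are stated for $x_N^*$, an observation drawn uniformly at random from the sample.

**Lemma 3.** *Let $p>2$, and let $\gamma_N(k)\le g_k$ for a nonincreasing sequence $g_k$. Condition 1 holds if the data are uniformly bounded and $g_k=O(1/k)$. It also holds if $P(|x_N^*|>v)\le(c/v)^p$ for all $N,v$ and $g_k=O(k^{-(p-1)/(p-2)})$. Condition 3 holds in each of these cases:*

*(i) $P(|x_N^*|>v)\le(c/v)^p$ for all $N,v$, and $\sum_kg_k^{(p-2)/(p-1)}<\infty$;*

*(ii) $\sup_NE|x_N^*|^p<\infty$ and $\sum_kk^{1/(p-2)}g_k<\infty$;*

*(iii) $|x_N^*|^2\log(1+|x_N^*|)$ is uniformly integrable and $g_k$ decays geometrically.*

**Proof.** In the Appendix. ∎

Cases (i)–(iii) are the three cases of Condition 2 in HKM2019, without stationarity. We also cover their high-level condition, which is due to Dedecker and Merlevède (2002). For $0\le j\le m-b$ put $B_{j,b}=b^{-1/2}(x_{j+1}+\dots+x_{j+b})$.

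**Condition 4.** The sample is adapted, the $B_{j,b}^2$ are uniformly integrable over $N,j,b$, and for some random variable $V$,
$$
\sup_{N,j}\big(\|E_jB_{j,b}\|_1+\|E_jB_{j,b}^2-V\|_1\big)\to0\quad\text{as }b\to\infty.
$$

**Lemma 4.** *Under Condition 4, $m^{-1/2}\sum_jx_j$ has a representation with variance $V$ whose sigma fields are among the $\mathcal H_j$.*

**Proof.** In the Appendix. ∎

### 3.3 Joint Stable Convergence

A *clock* is a continuous nondecreasing process on $[0,1]$ that is defined on $(\Omega,\mathcal F,P)$ and starts at zero. The next theorem is our main result.

**Theorem 2.** *(a) Let each sample satisfy either Conditions 1 and 2, or Condition 4. Write $V=\eta$ for the time series and $V=\sigma^2$ for the cross-section. Then*
$$
(Z_\tau,Y_n)\to_d(\sqrt\eta\,\xi_\nu,\ \sigma\xi_y)\quad\text{stably}.\tag{3}
$$

*(b) Let both samples satisfy Condition 1, and let $\eta(\cdot)$ and $\sigma^2(\cdot)$ be clocks. The following are equivalent.*

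*(i) For each sample there is a wide $L$ such that $\omega_N(L)\to_p0$ and, for every $r$, $\hat V_N(r,L)$ converges in probability to $\eta(r)$ or $\sigma^2(r)$, respectively.*

*(ii) $(Z_\tau(\cdot),\eta)\to_d(W_\nu\circ\eta,\eta)$ and, separately, $(Y_n(\cdot),\sigma^2)\to_d(W_y\circ\sigma^2,\sigma^2)$.*

*(iii) $(Z_\tau(\cdot),Y_n(\cdot))\to_d(W_\nu\circ\eta,\ W_y\circ\sigma^2)$ stably.*

*In that case (i) holds for every wide $L$.*

**Proof.** In the Appendix. ∎

Part (a) contains Theorem 2 of HKM2019. Their time series satisfies Condition 4. Their cross-section satisfies Lemma 3(ii) with $g_k=0$, and the conditional law of large numbers verifies Lemma 2(b). More generally, (3) holds whenever each sample satisfies one of the cases (i)–(iii) of Lemma 3 and its sample autocovariances converge.

For nonrandom clocks, statement (ii) of part (b) consists of two ordinary invariance principles. Under Condition 1 they are enough for joint stable convergence with independent limits.

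Condition 1 also allows the limiting variance to come entirely from lags that grow with $\tau$. For example, take a series that equals an independent random sign on each spell of a stationary renewal process, where spell lengths exceed $k$ with probability $\sim k^{-2}$. Its coefficients are $O(1/k)$. After division by $\sqrt{\log\tau}$ it has a nondegenerate Brownian limit, by the invariance principle for the domain of attraction of the normal law. Part (b) applies, although every fixed-lag sample autocovariance tends to zero. Theorems that build the variance from fixed lags, including Theorem 3.1 of Merlevède, Peligrad and Utev (2019), cannot give this limit.

No weaker bound on $q_N$ and $h_N$ can replace Condition 1.

**Theorem 3.** *Let $q:(0,1]\to\mathbb N$ and $h:(0,1]\to[2,\infty)$ be nonincreasing, with $\sup_\lambda\lambda q(\lambda)h(\lambda)=\infty$. There are a cross-section of iid symmetric signs and an adapted time series array, with $q_N\le q$ and $h_N\le h$ for all $N$, that have the following properties.*

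*(a) With probability tending to one, the entire time series equals a sequence of iid symmetric signs. Hence (i) and (ii) of Theorem 2(b) hold with $\eta(r)=\sigma^2(r)=r$.*

*(b) $(Z_\tau,Y_n)$ converges to a bivariate normal law with unit variances and correlation $1/\sqrt2$.*

*If $g_k\downarrow0$ and $kg_k$ is unbounded, such an example exists with $\gamma_N(k)\le g_k$ and $|\nu_s|\le2$. If $g_k\downarrow0$ and $k^{(p-1)/(p-2)}g_k$ is unbounded, one exists with $\gamma_N(k)\le g_k$ and $P(|\nu_s|>v)\le(2/v)^p$.*

**Proof.** In the Appendix. ∎

### 3.4 Extension to Long Panels

Now let $Y_n$ be any statistic of micro data collected at a nonrandom set of dates $\mathcal T$, which may depend on $N$. A representation is *carried by* $\mathcal T$ if each of its spans lies in some period $t\in\mathcal T$.

**Theorem 4.** *Let $Y_n$ have a representation with variance $\sigma^2$ carried by $\mathcal T$. Then (3) holds in either of these cases:*

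*(a) the time series is as in Theorem 2(a) and $|\mathcal T|$ is bounded;*

*(b) the time series satisfies Conditions 2 and 3, with $V=\eta$, and $|\mathcal T|=o(\tau)$.*

**Proof.** In the Appendix. ∎

This covers repeated cross-sections of martingale differences at arbitrary dates. It also covers serially correlated panels of growing length whose normalized wave sums, viewed as a time series, satisfy Conditions 1 and 2.

The order $o(\tau)$ cannot be improved. Take iid standard normal waves at a fraction $c$ of the sample dates. Let $\nu_{t+1}$ be the normalized sum of wave $t$ at those dates, and an independent standard normal otherwise. The correlation between $Z_\tau$ and the normalized sum of all waves tends to $\sqrt c$.

## 4 Standard Errors

In model (1), $E[\nu_s|\mathcal M_{s-k}]=\theta^k\nu_{s-k}$ and fourth moments are bounded, so Condition 3 holds. Suppose that the fraction of the window preceding date 1 tends to $\upsilon$. Let $\nu_s^\circ$ be the stationary autoregression driven by $\varepsilon_s$. For $s\ge1$,
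$$
\nu_s=f(\hat\pi_1)\nu_s^\circ+\theta^{s-1}(1-f(\hat\pi_1))\nu_1^\circ.
$$
The ergodic theorem and $\hat\pi_1\to_p\pi_1$ show that the sample autocovariances converge. Formula (2) gives
$$
\eta=\frac{\upsilon+(1-\upsilon)f(\pi_1)^2}{(1-\theta)^2}.
$$

With $y_i=2(2d_i-1)u_i$ we have $\sqrt n(\hat\pi_1-\pi_1)=Y_n+o_p(1)$ and $\sigma^2=4\sigma_u^2$. If $n/\tau\to\kappa\in[0,\infty)$, then
$$
\sqrt n(\hat\beta-\beta)=(1+\nu_1^2)Y_n-2\sqrt\kappa\,\pi_1\nu_1Z_\tau+o_p(1).
$$

Let $\hat\eta$ be the Newey–West statistic computed from $\hat\nu_s=z_s-\hat\phi$. The square root of this statistic is a seminorm of the data, so
$$
|\hat\eta^{1/2}-\hat V_N(1,L)^{1/2}|\le|Z_\tau|\sqrt{L/\tau}.
$$
By Lemma 2, $\hat\eta\to_p\eta$ for every $L\to\infty$ with $L=o(\tau)$. The additional strong mixing conditions invoked at this step in HKM2019 are not needed. With $\hat\sigma_u^2$ the residual variance, Theorem 2 yields
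$$
\frac{\sqrt n(\hat\beta-\beta)}{2\big((1+\hat\nu_1^2)^2\hat\sigma_u^2+(n/\tau)\hat\eta\hat\pi_1^2\hat\nu_1^2\big)^{1/2}}\to_dN(0,1).
$$
The same conclusion holds for any time series that satisfies Conditions 1 and 2 and in which $\nu_1$ does not depend on $N$, provided the bandwidth of Condition 2 is used.

## 5 Conclusions

Joint stable convergence of time series and cross-sectional averages requires neither stationarity nor conditional independence. Condition 1 is the exact bound on $L_1$ memory and tails under which marginal invariance principles determine the joint limit. Within that bound, standard errors need no covariance term between the samples, even with feedback. Beyond it the limits can be correlated, although neither sample shows any sign of this on its own.

## Appendix: Proofs

Throughout, $C$ denotes a constant that does not depend on $N$, $\lambda$ or $L$.

### Proof of Theorem 1

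By rescaling, it suffices to show that $E[\zeta e^{iS}]\to E[\zeta e^{-V/2}]$ for $S=\sum_jD_j$ and bounded $\zeta$. Put $\mathcal G_0=\mathcal F_{\alpha_1}$ and $\mathcal G_j=\mathcal F_{\beta_j}$. For $A>0$ define
$$
\Pi_k=\prod_{j\le k}\big(1+iD_j1\{[D]_{j-1}\le A\}\big),
$$
and let $\Pi$ be the terminal value. This is a $(\mathcal G_k)$-martingale with mean one, and
$$
|\Pi_k-\Pi_{k-1}|\le e^{A/2}D^*,\qquad |\Pi|\le e^{A/2}(1+D^*).\tag{4}
$$

We claim that $E[\zeta(\Pi-1)]\to0$ for every bounded $\zeta$. Consider all pairs $(\mathcal A,\mathcal B)$ of the forms
$$
\Big(\{\emptyset,\Omega\},\bigcap_t\mathcal M_t\Big),\quad
(\mathcal F_{t,l-1},\mathcal F_{t,l}),\quad
\Big(\bigvee_l\mathcal F_{t,l},\mathcal M_{t+1}\Big),\quad
\Big(\bigvee_t\mathcal M_t,\mathcal F\Big).
$$
By forward and reverse martingale convergence, $\zeta-E\zeta$ is the orthogonal sum in $L_2$ of the bounded variables $\zeta'=E[\zeta|\mathcal B]-E[\zeta|\mathcal A]$.

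Fix a pair. Every member of the chain either is contained in $\mathcal A$ or contains $\mathcal B$. The expectation $E[\zeta'(\Pi_j-\Pi_{j-1})]$ vanishes if $\mathcal G_j\subset\mathcal A$ or $\mathcal G_{j-1}\supset\mathcal B$. At most one $j$ remains, so
$$
|E[\zeta'(\Pi-1)]|\le\|\zeta'\|_\infty e^{A/2}ED^*\to0.
$$
Let $\zeta''$ be the bounded remainder after $E\zeta$ and finitely many $\zeta'$ are subtracted from $\zeta$. By (4),
$$
\limsup_N|E[\zeta''(\Pi-1)]|\le(1+e^{A/2})E|\zeta''|.
$$
The right side can be made arbitrarily small, which proves the claim.

Near zero, $e^{ix}=(1+ix)\exp(-x^2/2+O(|x|^3))$, and $\sum_j|D_j|^3\to_p0$. Therefore $1\{V<A\}(e^{iS}-\Pi e^{-V/2})\to0$ in probability, and in $L_1$ by (4). Apply the claim to $\zeta e^{-V/2}1\{V<A\}$ and let $A\to\infty$. ∎

### Preliminary bounds

**Martingales.** The inequality of Davis (1970) states that $E\max_k|\sum_{j\le k}D_j|\le CE([D]_m^{1/2})$ for martingale differences $D_1,\dots,D_m$. Stopping when $[D]$ first exceeds $u^2$ gives, for $u,v>0$,
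$$
P\Big(\max_k\Big|\sum_{j\le k}D_j\Big|>v\Big)\le P([D]_m>u^2)+\frac{C(u+ED^*)}v.\tag{5}
$$
If $ED^*\le1$ and the $A_j$ are predictable, then for $\delta,v>0$,
$$
P\Big(\max_k\frac{|\sum_{j\le k}A_jD_j|}{1+[D]_k}>v\Big)\le P\big(\max_j|A_j|>\delta\big)+\frac{C\delta}v.\tag{6}
$$
To prove (6), replace $A_j$ by $A_j1\{|A_j|\le\delta\}$. For $l\ge0$, stop when $1+[D]$ first reaches $4^{l+1}$. The stopped transform has expected maximum at most $C\delta2^l$. Hence, with probability at least $1-C\delta2^{-l}/v$, the ratio is at most $v$ at every $k$ with $4^l\le1+[D]_k<4^{l+1}$. Now sum over $l$.

**The Bartlett seminorm.** For a finitely supported sequence $w$, put
$$
|w|_L^2=\sum_{j,k}\Big(1-\frac{|j-k|}L\Big)^+w_jw_k=\frac1L\sum_{t\in\mathbb Z}(w_{t+1}+\dots+w_{t+L})^2.
$$
This defines a seminorm with $|w|_L\le\sum_j|w_j|$. Write $w^{(k)}$ for the restriction of $w$ to $1,\dots,k$. If $w_j=\rho_{j-1}-\rho_j$ for $1\le j\le m$, the inner sums telescope, and for $k\le m$,
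$$
|w^{(k)}|_L^2\le4\max_{0\le j\le m}\rho_j^2+\frac4L\sum_{j=0}^m\rho_j^2.\tag{7}
$$
For martingale differences, with $D_j=0$ when $j\le0$,
$$
|D^{(k)}|_L^2-[D]_k=2\sum_{j\le k}A_jD_j,\qquad
A_j=\sum_{l=1}^{L-1}\Big(1-\frac lL\Big)D_{j-l}=\frac1L\sum_{l=1}^{L-1}\sum_{s=j-l}^{j-1}D_s.\tag{8}
$$

**Local sequences.** Call a bounded sequence $w$, supported on $1,\dots,m$, *$q$-local* if $w_j$ is $\mathcal H_{j+q}$-measurable and $E_{j-q}w_j=0$ for all $j$. It is then $q'$-local for every $q'\ge q$. Terms of two $q$-local sequences are orthogonal when their indices differ by at least $2q$. Define
$$
\rho_k(w)=E_k\sum_jw_j-\sum_{j\le k}w_j
=E_k\sum_{k-q<j\le k+q}w_j-\sum_{k-q<j\le k}w_j.\tag{9}
$$
The second expression gives
$$
|\rho_k(w)|\le3q\max_j\|w_j\|_\infty,\qquad \sum_kE|\rho_k(w)|\le3q\sum_jE|w_j|.\tag{10}
$$

Assume Condition 1, and let $q=q_N(\lambda)$ and $h=h_N(\lambda)$. Let $\bar x_j$ be $x_j$ clipped to $[-h,h]$, and put $x_j^\lambda=(E_{j+q}-E_{j-q})\bar x_j$. This sequence is $q$-local. Since
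$$
x_j-x_j^\lambda=(x_j-E_{j+q}x_j)+E_{j-q}x_j+(E_{j+q}-E_{j-q})(x_j-\bar x_j),
$$
we have
$$
|x_j^\lambda|\le2h,\qquad\sum_jE|x_j-x_j^\lambda|\le3m\lambda.\tag{11}
$$
Put $\rho_k^\lambda=\rho_k(x^\lambda)/\sqrt m$. For $1\le j\le m$ define the martingale differences
$$
D_j^\lambda=\frac1{\sqrt m}(E_j-E_{j-1})\sum_sx_s^\lambda
=\frac{x_j^\lambda}{\sqrt m}+\rho_j^\lambda-\rho_{j-1}^\lambda.\tag{12}
$$
By (10) and (11),
$$
|\rho_k^\lambda|\le\frac{6R_N(\lambda)}{\sqrt m},\qquad
|D_j^\lambda|\le\frac{14R_N(\lambda)}{\sqrt m}\le\frac{C}{\lambda\sqrt m}.\tag{13}
$$

For $\lambda\le1/2$, the sequence $x^\lambda-x^{2\lambda}$ is $q$-local, is bounded by $4h$, and has total $L_1$ norm at most $9m\lambda$. Multiplying the two bounds in (10) and using $h\ge1$ gives
$$
\sum_kE(\rho_k^\lambda-\rho_k^{2\lambda})^2\le C\lambda q^2h\le C\lambda R_N(\lambda)^2\le C/\lambda.
$$
Apply Minkowski's inequality along $\lambda,2\lambda,4\lambda,\dots$, and use (13) at the last level, which lies in $(1/2,1]$. The resulting series is geometric, so for all $\lambda\in(0,1]$,
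$$
\sum_{k=0}^mE(\rho_k^\lambda)^2\le C/\lambda.\tag{14}
$$

### Proof of Lemma 1

For fixed $\epsilon>0$, $E\min(\omega_N(L),4K/\epsilon)\to0$. We can therefore let $\epsilon=\epsilon_N\to0$ so slowly that $\epsilon L/\sqrt m\to\infty$ and, for large $N$,
$$
E\min(\omega_N(L),4K/\epsilon)\le\epsilon.
$$
Take $\lambda=\epsilon/\sqrt m$, $D=D^\lambda$ and $\rho=\rho^\lambda$. By (11), the error $e=m^{-1/2}\sum_j|x_j-x_j^\lambda|$ satisfies $Ee\le3\epsilon$. Condition 1 gives $qh\le K\sqrt m/\epsilon$, so $2q\le L$ for large $N$.

Let $\omega'$ be the largest absolute sum of at most $2q$ consecutive terms of $x^\lambda/\sqrt m$. Then
$$
\omega'\le\min(\omega_N(L)+e,\ 4K/\epsilon),\qquad E\omega'\le4\epsilon.
$$
By (9), $|\rho_k|\le\omega'+E_k\omega'$. Doob's inequality gives $P(\max_kE_k\omega'>v)\le4\epsilon/v$, and this probability is zero for $v\ge4K/\epsilon$. Integrating over $v$,
$$
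E\max_{0\le k\le m}|\rho_k|\le8\epsilon+4\epsilon\log(K/\epsilon^2)\to0.
$$
By (12), $D^*\le\omega'+2\max_k|\rho_k|$, and the partial sums of $x/\sqrt m-D$ are bounded by $e+2\max_k|\rho_k|$. This proves the first two assertions.

Let $k=\lfloor mr\rfloor$. By (7) and (12),
$$
\big|\hat V_N(r,L)^{1/2}-|D^{(k)}|_L\big|
\le e+2\max_j|\rho_j|+2\Big(\frac1L\sum_{j=0}^m\rho_j^2\Big)^{1/2}.
$$
By (14), the expression in parentheses has mean at most $C\sqrt m/(\epsilon L)\to0$. So the right side is $o_p(1)$.

The last form of $A_j$ in (8) shows that $\max_j|A_j|\le\omega_N(L)+o_p(1)\to_p0$. Thus (6) gives $(1+|D^{(k)}|_L^2)/(1+[D]_k)\to_p1$. The last assertion follows. ∎

### Proof of Lemma 2

Monotonicity gives $\lambda R_N(\lambda)\le I(\lambda)$. Choose $\delta$ with $I(\delta)\le1$. Then $\lambda R_N(\lambda)\le1$ for $\lambda\le\delta$, and $R_N(\lambda)\le1/\delta$ otherwise. So Condition 1 holds.

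*Step 1: a variance bound.* Let $Q(w,w')=\sum_{j,k}a_{jk}w_jw'_k$, where $(a_{jk})$ is nonrandom, symmetric and positive semidefinite with $|a_{jk}|\le1$. Put $\lambda_l=2^{-l}\lambda$ and $w^l=x^{\lambda_l}-x^\lambda$, so that $w^0=0$.

The sequences $w^l\pm w^{l-1}$ are $q_N(\lambda_l)$-local. The difference has total $L_1$ norm at most $9m\lambda_l$, and the sum is bounded by $8h_N(\lambda_l)$. Orthogonality of distant terms yields
$$
EQ(w^l,w^l)-EQ(w^{l-1},w^{l-1})=EQ(w^l-w^{l-1},w^l+w^{l-1})\le Cm\lambda_lR_N(\lambda_l).
$$
Now $\sum_{l\ge1}\lambda_lR_N(\lambda_l)\le2I(\lambda)$, and $w^l\to x-x^\lambda$ in $L_1$ for fixed $N$. Fatou's lemma gives
$$
EQ(x-x^\lambda,x-x^\lambda)\le CmI(\lambda).\tag{15}
$$

*Step 2: partial sums.* Fix $\epsilon>0$ and put $\mu=\epsilon/\sqrt m$. By (11)–(13), the partial sums of $x/\sqrt m-D^\mu$ have expected maximum at most $3\epsilon+12I(\mu)/\epsilon$. By Doob's $L_2$ inequality and (15) with $a_{jk}=1$, those of $D^\mu-D^\lambda$ have expected maximum at most $C(I(\mu)^{1/2}+I(\lambda)^{1/2})$. Since $I(\mu)\to0$ and $\epsilon$ is arbitrary,
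$$
E\max_k\Big|\sum_{j\le k}\Big(\frac{x_j}{\sqrt m}-D_j^\lambda\Big)\Big|\le CI(\lambda)^{1/2}+o(1),\tag{16}
$$
where the $o(1)$ term does not depend on $\lambda$.

*Step 3: quadratic variation.* For $L\le m$ and $k=\lfloor mr\rfloor$,
$$
\big\|\hat V_N(r,L)^{1/2}-[D^\lambda]_k^{1/2}\big\|_2
\le C\Big(I(\lambda)^{1/2}+\frac1{\lambda\sqrt L}+\frac{(L/m)^{1/4}}\lambda\Big).\tag{17}
$$
The first term comes from replacing $x$ by $x^\lambda$, using (15). The second comes from replacing $x^\lambda/\sqrt m$ by $D^\lambda$, using (7) and (13). For the third, orthogonality and (13) show that the martingale transform in (8) has second moment at most $C\lambda^{-4}L/m$, and we use $|\sqrt a-\sqrt b|^2\le|a-b|$.

*Step 4: part (a).* Apply (17) to $L$ and $L'$, let $N\to\infty$, and then let $\lambda\to0$. The square roots of the two statistics differ by $o(1)$ in $L_2$. They are bounded in $L_2$ by (13) and (17), so the statistics differ by $o_p(1)$.

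Cover $1,\dots,m$ by $O(m/L)$ intervals of length $2L$ so that every window of length $L$ lies in one of them. On each interval, Burkholder's inequality and (13) bound the fourth moment of the maximal partial sum of $D^\lambda$ by $C\lambda^{-4}(L/m)^2$. For fixed $\lambda$, the local oscillation of the partial sums of $D^\lambda$ therefore tends to zero in probability. Then (16) gives $\omega_N(L)\to_p0$.

*Step 5: part (b).* For fixed $l$, $\hat V_N(1,l)\to_pV_l$, where $V_l$ is the expression in braces in (2). Let $L$ be wide. Using (17) with $\lambda=l^{-1/4}$, we find numbers $\delta_l\to0$ such that
$$
\limsup_N\big\|\hat V_N(1,l)^{1/2}-\hat V_N(1,L)^{1/2}\big\|_2\le\delta_l.
$$
By Fatou's lemma, $\|V_l^{1/2}-V_{l'}^{1/2}\|_2\le\delta_l+\delta_{l'}$. Hence $V_l$ converges in probability to some $V$, and the last display gives $\hat V_N(1,L)\to_pV$. ∎

### Proof of Lemma 3

We have $q_N(\lambda)\le\bar q(\lambda)=1+\#\{k\ge1:g_k>\lambda\}$. In the bounded case, $h_N\le C$ and $\bar q\le C/\lambda$. The polynomial tail bound gives $\psi_N(v)\le Cv^{1-p}$, so $h_N\le C\lambda^{-1/(p-1)}$. The rate $g_k=O(k^{-(p-1)/(p-2)})$ gives $\bar q\le C\lambda^{-(p-2)/(p-1)}$. Condition 1 follows in both cases.

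In case (i), $R_N\le C\lambda^{-1/(p-1)}\bar q(\lambda)$. The integral of this fixed function over $(0,1)$ is at most $C(1+\sum_kg_k^{(p-2)/(p-1)})$, which is finite.

For $v\ge1$, $h_N(\lambda)>v$ if and only if $\psi_N(v)>\lambda$. In case (ii) this gives
$$
\int_0^1h_N^{p-1}\le1+(p-1)\int_1^\infty v^{p-2}\psi_N(v)\,dv\le1+E|x_N^*|^p.
$$
Also $\int_0^1\bar q^{(p-1)/(p-2)}\le C(1+\sum_kk^{1/(p-2)}g_k)$. Hölder's inequality on $(0,\delta)$ yields Condition 3.

In case (iii), $\bar q\le C\log(e/\lambda)$. For $A\ge1$ we have $h_N(\lambda)\le A+\int_A^\infty1\{\psi_N(v)>\lambda\}\,dv$. Exchange the integrals and split the one in $\lambda$ at $v^{-2}$. This gives
$$
\int_0^\delta R_N\le CA\int_0^\delta\log(e/\lambda)\,d\lambda
+C\int_A^\infty\big(v^{-2}+\psi_N(v)\big)\log(ev)\,dv.
$$
The part involving $\psi_N$ is at most $CE[|x_N^*|^2\log(e|x_N^*|)1\{|x_N^*|>A\}]$. Take the supremum over $N$, let $\delta\to0$, and then let $A\to\infty$. ∎

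### Proof of Lemma 4

Fix $J$. Put $b=\lfloor m/J\rfloor$, and let $\Delta_l=\sqrt{b/m}\,B_{(l-1)b,b}$ for $l\le J$. By Condition 4, as $N\to\infty$,
$$
m^{-1/2}\sum_jx_j-\sum_l\Delta_l\to0,\qquad
\sum_l|E_{(l-1)b}\Delta_l|\to0,\qquad
\sum_lE_{(l-1)b}\Delta_l^2\to V
$$
in $L_1$. These limits persist if $J\to\infty$ slowly enough.

Let $u(A)=\sup E[B_{j,b}^21\{B_{j,b}^2>A\}]$, which tends to zero as $A\to\infty$. Truncation at $A$ and orthogonality of martingale differences give
$$
E\max_l\Delta_l^2\le\frac AJ+u(A),\qquad
\Big\|\sum_l\big(\Delta_l^2-E_{(l-1)b}\Delta_l^2\big)\Big\|_1\le\frac A{\sqrt J}+2u(A).
$$
Thus $D_l=\Delta_l-E_{(l-1)b}\Delta_l$ is the required representation. ∎

### Proof of Theorem 2

*Part (a).* Lemmas 1 and 4 supply representations $D^\nu$ of $Z_\tau$ and $D^y$ of $Y_n$. All spans of $D^y$ lie in period $T$. The spans of $D^\nu$ are disjoint and consist of whole periods, so at most one of them meets period $T$. Delete the corresponding increment. Since the maximal increment vanishes, what remains is still a representation of $Z_\tau$ with variance $\eta$.

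All remaining spans are disjoint. For real $a_1,a_2$, the variables $a_1D_j^\nu$ and $a_2D_i^y$, listed in the order of their spans, therefore form a martingale array along the chain. It represents $a_1Z_\tau+a_2Y_n$ with variance $a_1^2\eta+a_2^2\sigma^2$. Theorem 1 gives (3).

*Part (b), (i) implies (iii).* Take the arrays of Lemma 1, and let $V(\cdot)$ denote either clock. Then $[D]_{\lfloor mr\rfloor}\to_pV(r)$ for each $r$. By monotonicity and continuity of $V$, the convergence is uniform in $r$.

Repeat the proof of (a) with step-function weights $a_1(j/\tau)$ and $a_2(i/n)$. The variance is now $\int a_1^2\,d\eta+\int a_2^2\,d\sigma^2$. This gives stable convergence of all finite-dimensional distributions to those in (iii).

For tightness, let $M_N(r)=\sum_{j\le mr}D_j$, held constant after $r=1$. Its one-dimensional distributions are tight. By the criterion of Aldous (1978), it suffices to show that
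$$
M_N(\varsigma_N+\delta_N)-M_N(\varsigma_N)\to_p0
$$
for stopping times $\varsigma_N\le1$ and constants $\delta_N\downarrow0$. The quadratic variation over this interval tends to zero in probability, by uniform convergence to the continuous process $V$. Applying (5) to the increments in the interval proves the claim.

Each coordinate is thus tight, and so is the pair. Tightness and finite-dimensional convergence hold under $P(\cdot\,|F)$ for every $F\in\mathcal F$ with $P(F)>0$. This proves (iii).

*(iii) implies (ii).* The clocks are fixed random elements, so this follows from stability.

*(ii) implies (i).* Consider either sample and any wide $L$. The limit process is continuous, so $\omega_N(L)\to_p0$ and Lemma 1 applies. Hence $(M_N,V)\to_d(W\circ V,V)$, with $W$ a Brownian motion independent of $V$.

Fix $r$ and put
$$
Q_{N,J}=\sum_{l=1}^J\big(M_N(rl/J)-M_N(r(l-1)/J)\big)^2.
$$
For fixed $J$, $Q_{N,J}-V(r)$ converges in distribution. Given $V$, its limit has mean zero and variance
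$$
2\sum_{l=1}^J\big(V(rl/J)-V(r(l-1)/J)\big)^2,
$$
which tends to zero almost surely as $J\to\infty$. Thus $Q_{N,J}\to_pV(r)$ if $J=J_N\to\infty$ slowly enough.

We can write $Q_{N,J}-[D]_{\lfloor mr\rfloor}=2\sum_{j\le mr}A_jD_j$, where $A_j$ is the sum of the increments that precede $D_j$ in its block. These weights are predictable. Moreover $\max_j|A_j|\to_p0$, because $M_N$ has a continuous limit and $J\to\infty$. By (6), $[D]_{\lfloor mr\rfloor}\to_pV(r)$. Lemma 1 now gives $\hat V_N(r,L)\to_pV(r)$. ∎

### Proof of Theorem 3

Take sequences $\lambda=\lambda_N\in(0,1]$, $b=b_N\in\mathbb N$ and $H=H_N\ge2$ with
$$
\lambda\to0,\qquad\lambda bH\to\infty.\tag{18}
$$
They are specified at the end of the proof. Put $\tau=\lceil4/\lambda^2\rceil$, $n=2\tau$, $\tau_0=0$ and $T=-1$.

Let the $y_i$ be iid symmetric signs. Let $U_s,U'_s$, $s\ge1$, be iid uniform on $(0,1)$ and independent of the $y_i$. The chain reveals $y_i$ at position $(-1,i)$ and $(U_s,U_s')$ at position $(s,0)$.

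Use $U_1,\dots,U_n$ in turn to draw $\varepsilon_1,\dots,\varepsilon_n$ without replacement from $y_1,\dots,y_n$. The $\varepsilon_s$ are again iid symmetric signs, and they have the same sum as the $y_i$. For $0\le t<s\le\tau$,
$$
E[\varepsilon_s|\mathcal M_t]=\mu_t,\qquad
\mu_t=\frac1{n-t}\sum_{j=t+1}^n\varepsilon_j,\qquad
E|\mu_t|\le\tau^{-1/2}\le\frac\lambda2.
$$
Here $\mu_t$ is the mean of the values not yet drawn, so it is $\mathcal M_t$-measurable.

We cancel this drift by means of rare events. For each multiple $t$ of $b$ with $0\le t<\tau$, put
$$
G_t=1\Big\{U'_{t+1}\le\frac{|\mu_t|}{H-1}\Big\},\qquad
\nu_s=\varepsilon_s-(H-1)\operatorname{sgn}(\mu_t)G_t\quad\text{for }t<s\le\min(t+b,\tau).
$$
The series is adapted and $|\nu_s|\le H$. Since $|\mu_t|\le1\le H-1$, we have $E[\nu_s|\mathcal M_t]=0$.

It follows that $E[\nu_s|\mathcal M_{s-k}]=0$ when $s-k\le t$, which includes every $k\ge b$. For the other $k\ge1$, its $L_1$ norm is at most $E|\mu_{s-k}|+E|\mu_t|\le\lambda$. Also $EG_t\le\lambda/(2(H-1))\le\lambda/H$. Therefore
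$$
\gamma_N(k)\le\lambda1\{k<b\}\quad(k\ge1),\qquad
\psi_N(1)\le\lambda,\qquad P(|\nu_s|>1)\le\lambda/H.\tag{19}
$$

The probability that some $G_t$ equals one is at most
$$
\Big(\frac\tau b+1\Big)\frac\lambda H\le\frac5{\lambda bH}+\lambda\to0.
$$
So with probability tending to one, $\nu_s=\varepsilon_s$ for all $s\le\tau$. Together with Donsker's theorem and Theorem 2(b) for iid samples, this proves (a). On the same event,
$$
(Z_\tau,Y_n)=\Big(\tau^{-1/2}\sum_{s\le\tau}\varepsilon_s,\ (2\tau)^{-1/2}\sum_{s\le2\tau}\varepsilon_s\Big).
$$
The classical central limit theorem gives (b).

It remains to choose the sequences. Given $q$ and $h$, choose $\lambda_N$ with $\lambda_Nq(\lambda_N)h(\lambda_N)\to\infty$. Monotonicity forces $\lambda_N\to0$. Put $b=q(\lambda_N)$ and $H=h(\lambda_N)$. By (19), $q_N=h_N=1$ on $[\lambda_N,1]$. On $(0,\lambda_N)$ we have $q_N\le b\le q$ and $h_N\le H\le h$.

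For the last two assertions, let $b\to\infty$ along a subsequence on which the stated quantity diverges, and put $\lambda=g_b$. Take $H=2$ in the bounded case and $H=2\lambda^{-1/(p-1)}$ in the other. Then (18) holds, and (19) gives $\gamma_N(k)\le g_k$. In the second case $\lambda/H=2^{p-1}H^{-p}$. Together with $|\nu_s|\le H$, this gives the tail bound. ∎

### Proof of Theorem 4

Delete every time series increment whose span meets a period in $\mathcal T$. There are at most $|\mathcal T|$ of them. If their sum and their sum of squares tend to zero in probability, the proof of Theorem 2(a) applies. In case (a) this follows from $ED^*\to0$.

In case (b), use $D^\lambda$ with $\lambda=\lambda_N\to0$ so slowly that $(1+|\mathcal T|)/(\lambda^2\tau)\to0$ and the right side of (17) tends to zero for the bandwidth of Condition 2. By (13), (16) and (17), this array represents $Z_\tau$ with variance $\eta$. By (13), the deleted increments have sum of squares at most $C|\mathcal T|/(\lambda^2\tau)\to0$. They are orthogonal, so their sum tends to zero in $L_2$. ∎
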